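# The Exact Finite-Sample Gain from Group Symmetry in Wasserstein Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the worst-case error of the invariant estimator of the Wasserstein-1 metric, for every compact symmetry group and every sample size. Let $e_k$ be the largest possible separation of $k+1$ orbits. On a convex domain, the error from $n$ samples is comparable to the root mean square of $e_1,\dots,e_n$, with constants that do not depend on the group, the domain or the dimension. The same formula holds on closed manifolds and on compact sets with interior, with constants independent of the group. The earlier bounds of Chen, Katsoulakis, Rey-Bellet and Zhu, and of Tahmasebi and Jegelka, are one-sided and describe a fixed group as $n$ grows. We also give a closed form in terms of the axes of a fundamental domain, and find the sample size at which the asymptotic gain begins. For a finite group $\Sigma$ acting on the disk, the error has order $\sqrt{(1+|\Sigma|^{-1}\ln n)/n}$. The upper bounds extend to Lipschitz-regularized $\alpha$-divergences.

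## 1 Introduction

Two-sample tests and generative models compare distributions through a divergence estimated from data. If both distributions are invariant under a group $\Sigma$, the estimate can be computed with invariant test functions alone [3].

Chen, Katsoulakis, Rey-Bellet and Zhu [10] quantified the benefit. For a finite group acting on a set of dimension $d\ge2$, their main theorem bounds the Wasserstein-1 error by $C(|\Sigma|n)^{-1/(d+s)}$, for any $s>0$ and sufficiently large $n$. Tahmasebi and Jegelka [19] obtained the rate $(\mathrm{vol}(\mathcal X/\Sigma)/n)^{1/d}$ for Lie groups acting on a manifold $\mathcal X$, where $d=\dim(\mathcal X/\Sigma)\ge3$.

These rates do not say what a given group saves at a given sample size. For example, the first bound tends to zero as a group of rotations of the disk grows. The true error cannot, because the radial distribution still has to be learned.

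Our aim is a formula valid for all groups and sample sizes at once. Theorem 1 shows that the worst-case error has exact order
$$r_n=\Big(\frac1n\sum_{k=1}^n e_k^2\Big)^{1/2},$$
where $e_k$ is the $k$-th packing radius of the orbit space. To our knowledge, this is new for convex sets with dimension-free constants even when the group is trivial. Theorem 2 evaluates $r_n$ from the shape of a fundamental domain. Theorem 3 replaces "sufficiently large $n$" by sharp thresholds on the ball. For the disk, it answers the question in [10] about the dependence on the group size in the plane.

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 states the results and gives examples. Section 5 concludes, and Section 6 contains the proofs.

## 2 Related work

**Group-invariant distributions.** The invariant estimator comes from Birrell et al. [3]. For connected fundamental domains, [10, Remark 3] removes the loss $s$ when $d\ge3$, and states the rate $(|\Sigma|n)^{-1/2}\ln n$ when $d=2$. Unbounded domains are treated in [9]. The spectral method of [19] also gives $\sqrt{\mathrm{vol}(\mathcal X/\Sigma)\ln n/n}$ for the critical Sobolev metric.

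A bound through the volume alone cannot hold for all groups and all $n$ with one constant. Along the cyclic groups rotating two coordinates of $S^3$, the volume of the quotient tends to zero, while the error stays above $c/\sqrt n$ by Theorem 1.

**Convergence of empirical measures.** For general metric spaces, the standard upper bound is obtained by chaining [12, 20], and a packing lower bound is due to Singh and Póczos [18]. Up to constants, these are the $\ell^1$ and $\ell^\infty$ norms of the sequence $(e_{2^j}\sqrt{2^j/n})_{2^j\le n}$. They can differ by a factor $\ln n$. The quantity $r_n$ is comparable to the $\ell^2$ norm of this sequence.

On the square, $r_n$ is the rate $\sqrt{\ln n/n}$ of Ajtai, Komlós and Tusnády [1]. See [4] for arbitrary laws on the square and [2, 5] for fixed manifolds. Results for a fixed space do not suffice here, because orbit spaces have singularities, collapse as the group grows, and have unbounded dimension.

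**Sources of the methods.** Our upper bound uses the energy estimate for transport from [2] and the method of random paths for electrical networks [15]. The stopped test function in the lower bound follows the idea of [1]. Theorem 2 is related to Perelman's comparison of volume with a product of widths [17]. Its proof averages over the geodesic flow, as in Croke's work [11].

## 3 Background and motivation

### 3.1 Divergence estimation under group symmetry

Let $\mathcal X$ be a compact metric space and $\Sigma$ a compact group of isometries of $\mathcal X$. Subsets of $\mathbb R^D$ carry the Euclidean metric, and spheres and other manifolds carry the geodesic metric. In the Euclidean case we may take $\Sigma\subset O(D)$, after moving the circumcenter of $\mathcal X$ to the origin. A group of 1-Lipschitz maps, as in [10], consists of isometries.

Write $Pf=\int f\,dP$. The Wasserstein-1 metric is
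$$W(P,Q)=\sup\{Pf-Qf:\ f\text{ is 1-Lipschitz}\}.$$
Let $W^\Sigma$ be the same supremum over $\Sigma$-invariant $f$, and let $S^\Sigma[P]$ be the Haar average of $P$. Averaging preserves the Lipschitz bound, so, as in [3],
$$W^\Sigma(P,Q)=W(S^\Sigma[P],S^\Sigma[Q]).\tag{1}$$

Let $P_m,Q_n$ be the empirical measures of independent i.i.d. samples from invariant laws $P,Q$. We study
$$\mathcal E_{m,n}=\sup_{P,Q}\mathbb E\,\big|W(P,Q)-W^\Sigma(P_m,Q_n)\big|,\qquad \mathcal M_n=\inf_{\hat P}\sup_P\mathbb E\,W(P,\hat P).$$
The suprema are over invariant laws. The infimum is over all estimators of $P$ from $n$ samples.

### 3.2 Further notation and assumptions

Let $Y=\mathcal X/\Sigma$, with the distance $\rho$ between orbits, and put $\Delta=\mathrm{diam}\,Y$. We assume $\Delta>0$. We use the same letter for a point and its orbit, and $B(x,a)$ denotes a closed ball in $Y$. Invariant laws on $\mathcal X$ correspond to laws on $Y$, and $W^\Sigma$ is the Wasserstein-1 metric of $Y$.

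A set is *$a$-separated* if distinct points are at distance at least $a$. Let $M(a)$ be the largest size of such a subset of $Y$. An *$a$-net* is an $a$-separated set that is maximal under inclusion. Every point lies at distance less than $a$ from an $a$-net. Hence the nearest-point map to the net is injective on $2a$-separated sets, and the net has between $M(2a)$ and $M(a)$ points.

**Definition 1.** The packing radii of $Y$ and their root mean square are
$$e_k=\max\{a:M(a)\ge k+1\},\qquad r_n=\Big(\frac1n\sum_{k=1}^ne_k^2\Big)^{1/2}.$$
Both sequences are nonincreasing, $e_1=\Delta$, and $r_n\ge e_n$.

The main argument uses only the following geometric property, which Lemma 1 verifies for convex sets and manifolds.

**Assumption 1.** The set $\mathcal X$ is realized in $\mathbb R^D$ with $\Sigma\subset O(D)$, and there are $\kappa\in(0,1]$ and $\Lambda\ge1$ such that:

1) $\rho_0\le\rho\le\Lambda\rho_0$, where $\rho_0(x,y)=\min_\sigma|x-\sigma y|$;

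2) all $x,y\in Y$ are joined by a chosen constant-speed path $t\mapsto[x,y]_t$, $t\in[0,1]$, of length $\rho(x,y)$, with $[x,y]_t=[y,x]_{1-t}$ and
$$\rho([x,y]_t,[x,z]_t)\ge\kappa t\,\rho(y,z)\quad\text{for all }x,y,z,t.\tag{2}$$

## 4 Sample complexity under group invariance

### 4.1 Wasserstein-1 metric

**Theorem 1 (All compact groups).** *Let $\mathcal X$ be one of the following:*

- *(a) a compact convex subset of $\mathbb R^D$, or a round sphere of positive dimension;*
- *(b) a compact subset of $\mathbb R^D$ containing a ball of radius $\lambda\,\mathrm{diam}\,\mathcal X$, with $\lambda>0$;*
- *(c) a closed connected Riemannian manifold.*

*For every compact group $\Sigma$ of isometries of $\mathcal X$ and all $m,n\ge1$,*
$$c\,r_{m\wedge n}\le\mathcal E_{m,n}\le C\,r_{m\wedge n},\qquad c\,r_n\le\mathcal M_n\le C\,r_n.$$
*For invariant $P,Q$ and $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,*
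$$\big|W(P,Q)-W^\Sigma(P_m,Q_n)\big|\le Cr_{m\wedge n}+\Delta\sqrt{\frac{\ln(1/\epsilon)}{m\wedge n}}.$$
*The constants $c,C>0$ are absolute in case (a). They depend only on $\lambda$ in case (b), and only on $\mathcal X$ in case (c).*

*Sketch of the proof.* Chaining loses only a constant factor over scales where the packing numbers grow quickly. We use it up to the first scale where they do not. At that scale we build a graph on $Y$ and route the sample along random geodesics. Contributions of the remaining scales then add in squares. Singular points could have large energy, so we first move the whole sample halfway towards a random point, which (2) permits.

For the lower bound, (2) provides one law with enough mass in the required cells at all scales. We perturb it independently at the nodes of a tree, and detect the perturbations with a random Lipschitz function.

We next evaluate $r_n$. Let $\mathcal X\subset\mathbb R^D$ be a convex body, and let $d$ be $D$ minus the largest dimension of an orbit. Write $\mathrm{vol}$ for $d$-dimensional Hausdorff measure. The *Dirichlet domain* of $x\in\mathcal X$ is
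$$F_x=\{y\in\mathcal X:|x-y|=\rho(x,y)\}.$$
It is convex and meets every orbit.

**Theorem 2 (Closed form).** *There is a $d$-dimensional Dirichlet domain $\mathcal X_0$ with $\mathrm{vol}\,Y\le\mathrm{vol}\,\mathcal X_0\le16^d\,\mathrm{vol}\,Y$ and the following property. Let $a_1\ge\dots\ge a_d$ be the semi-axes of its John ellipsoid. Then, for all $n\ge1$,*
$$r_n\asymp\frac{a_1}{\sqrt n}+\sqrt{\frac{a_1a_2}{n}\ln\min\Big\{n,\frac{a_2}{a_3}\Big\}}+\max_{3\le j\le d}\Big(\frac{a_1\cdots a_j}{n}\Big)^{1/j},$$
*with constants depending only on $d$. If $d=2$, read $a_2/a_3=\infty$ and omit the last term. If $d=1$, keep only the first term.*

The rates in [10, 19] correspond to the term $j=d$. The next theorem says when that term takes over. Let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$.

**Theorem 3 (Group size and volume).** *Let $\mathcal X$ be the unit ball of $\mathbb R^D$, let $\Sigma\subset O(D)$ be compact, and put $V=\mathrm{vol}(Y)/\omega_d$. For a finite group, $d=D$ and $V=1/|\Sigma|$. For all $n\ge1$, with absolute constants:*

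*1) if $d=2$, then $r_n\asymp\sqrt{(1+V\ln n)/n}$;*

*2) if $d=3$, then $(V/n)^{1/3}\le r_n\le C\big[(V/n)^{1/3}+\sqrt{\ln(en)/n}\big]$;*

*3) if $d\ge4$, then $(V/n)^{1/d}\le r_n\le C\big[(V/n)^{1/d}+n^{-1/(d-1)}\big]$.*

*The cyclic group of any order that rotates two coordinates attains the upper bounds, up to absolute constants, for every $n$.*

**Remark 1.** For a finite group, the full gain of a factor $|\Sigma|$ is therefore present once
$$\ln n\ge|\Sigma|\ \ (d=2),\qquad n\ge|\Sigma|^2\ln^3(en)\ \ (d=3),\qquad n\ge|\Sigma|^{d-1}\ \ (d\ge4).$$
For fixed $d$, the cyclic groups show that these conditions can be weakened only by constant factors. On the disk, enlarging a finite group beyond order $\ln n$ changes the worst-case error by at most a constant factor.

**Example 1.** On the unit ball of $\mathbb R^2\times\mathbb R^2$, the rotation groups $C_{N^2}\times\{1\}$ and $C_N\times C_N$ have the same size. Their axes have orders $(1,1,1,N^{-2})$ and $(1,1,N^{-1},N^{-1})$. The errors have orders
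$$n^{-1/3}+(N^2n)^{-1/4}\qquad\text{and}\qquad\sqrt{\frac{1+\ln\min\{n,N\}}n}+(N^2n)^{-1/4}.$$
Thus the size of the group does not determine the gain, and the planar matching logarithm occurs in dimension four.

**Example 2.** Theorem 1 needs some geometric hypothesis, as a variant of an example in [13] shows. Take the trivial group. Let $\mathcal X\subset\mathbb R^3$ be the corner Cantor set with $8^j$ cells of side $8^{-j/2}$ at level $j$, and let $P$ be its uniform law. Then $e_k\asymp k^{-1/2}$, as for the square.

The functions $\sum_j8^{-j/2}\sum_A\pm\mathbf 1_A$, with $A$ ranging over level-$j$ cells, have bounded Lipschitz constants. Choose the signs to be those of $P_n(A)-P(A)$. Each level with $1<8^j\le n$ then contributes order $n^{-1/2}$. So $\mathbb EW(P,P_n)\ge c\ln n/\sqrt n$ for large $n$, which exceeds $r_n$ by a factor of order $\sqrt{\ln n}$.

### 4.2 Lipschitz-regularized $\alpha$-divergence

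For $\alpha>1$, the Legendre transform of $f_\alpha(x)=(x^\alpha-1)/(\alpha(\alpha-1))$, $x\ge0$, is
$$f_\alpha^*(y)=\frac1\alpha\big((\alpha-1)y_+\big)^{\alpha/(\alpha-1)}+\frac1{\alpha(\alpha-1)}.$$
Let $D_\alpha(P\|Q)=\sup_g\{Pg-Q(f_\alpha^*\circ g)\}$, over $L$-Lipschitz $g$. Let $D_\alpha^\Sigma$ be the supremum over invariant $L$-Lipschitz $g$. The two agree on invariant laws [3].

**Theorem 4.** *In the setting of Theorem 1, put $L'=L(1+(\alpha-1)L\Delta)^{1/(\alpha-1)}$. For invariant $P,Q$ and all $m,n\ge1$,*
$$\mathbb E\,\big|D_\alpha(P\|Q)-D_\alpha^\Sigma(P_m\|Q_n)\big|\le C\,(Lr_m+L'r_n).$$

## 5 Conclusion and future work

On convex sets, manifolds and sets with interior, the packing radii of the orbit space determine the worst-case error of the invariant Wasserstein estimator at every sample size. The size of the group, or the volume of the quotient, governs only the last of several regimes.

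Our lower bounds concern the estimator $W^\Sigma(P_m,Q_n)$ and all estimators of the distribution. They do not cover arbitrary estimators of the number $W(P,Q)$; see [16] for that problem. For $\alpha$-divergences we prove only the upper bound, and a matching bound uniform in the group remains to be found. We have not treated the maximum mean discrepancy.

## 6 Proofs

### 6.1 Geometry of the orbit space

**Lemma 1.** *Assumption 1 holds with $\kappa=\Lambda=1$ for convex sets, and with $\kappa=1$, $\Lambda=\pi/2$ for spheres. For a closed connected Riemannian manifold it holds with constants independent of $\Sigma$.*

*Proof.* Let $\mathcal X$ be convex. For each unordered pair of orbits, project a segment joining two closest representatives. After applying group elements, the segments for $(x,y)$ and $(x,z)$ start at the same point $x$, and $y,z\in F_x$. For $\sigma\in\Sigma$, minimality gives
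$$2\langle x-\sigma x,\,y-\sigma z\rangle=|x-\sigma z|^2-|x-z|^2+|\sigma x-y|^2-|x-y|^2\ge0.\tag{3}$$
With $y_t=(1-t)x+ty$ and $z_t=(1-t)x+tz$, it follows that
$$|y_t-\sigma z_t|^2\ge(1-t)^2|x-\sigma x|^2+t^2|y-\sigma z|^2.\tag{4}$$
This proves (2) with $\kappa=1$.

A closed manifold has a smooth embedding in an orthogonal representation that is equivariant for its full isometry group (the Mostow–Palais theorem [6]). After rescaling, this gives 1) with one $\Lambda$ for all subgroups.

Suppose the sectional curvature is at least $-K$, with $K\ge0$. Then $Y$ has curvature at least $-K$ in the sense of Alexandrov, and global triangle comparison holds in $Y$ [7]. Put $s=\sqrt K\,\mathrm{diam}\,\mathcal X$. In the model plane, radial dilation by $1/t$ on a ball of radius $t\,\mathrm{diam}\,\mathcal X$ is $\sinh(s)/(ts)$-Lipschitz. Hence (2) holds with $\kappa=s/\sinh s$, read as $1$ when $s=0$. For spheres, take $K=0$ and the standard embedding. ∎

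In Sections 6.2 and 6.3, Assumption 1 is in force and $c,C$ depend only on $\kappa,\Lambda$. Let $\theta$ be the largest power of $1/2$ with $\theta\le\kappa^3/(72\Lambda)$, and put $h_j=\theta^j\Delta$.

If $M(\Delta)>n$, then $e_n=r_n=\Delta$; we call this the *degenerate case*. Otherwise let $J$ be the largest index with $M(h_J)\le n$. It exists because $Y$ is infinite. Since $M(h_{J+1})>n$,
$$h_J\le e_n/\theta.\tag{5}$$

### 6.2 Upper bound

Fix $o\in Y$, and let $\mathcal F$ be the set of 1-Lipschitz functions on $Y$ vanishing at $o$. For $\mathbf x\in Y^n$ and independent uniform signs $\xi_i$, put
$$R(\mathbf x)=\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\xi_if(x_i).$$

**Lemma 2 (Rounding).** *If $\mathbf x$ takes at most $N$ distinct values and $\pi:Y\to Y$ moves points by at most $a$, then $R(\mathbf x)\le R(\pi\mathbf x)+a\sqrt{nN}$.*

*Proof.* Suppose the value $u$ occurs $n_u$ times. The difference is at most $a\sum_u\mathbb E|\sum_{i:x_i=u}\xi_i|\le a\sum_u\sqrt{n_u}\le a\sqrt{nN}$. ∎

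Define $Z(h)=\sum_a a^2M(a)$, where $a$ ranges over the numbers $2^{-k}\Delta$ in $[h,\Delta]$.

**Lemma 3.** *Let $h=h_j$ and $H=h_{j-1}$ for some $j\ge1$. If $\mathbf x$ takes at most $M(h)$ values, then*
$$R(\mathbf x)\le C\sqrt{n\,Z(h)\,M(h)/M(H)}.$$

*Proof. Step 1: a graph with few edges.* Put $b=\kappa^2H/8$, so that $h\le\kappa b/9$ and $b\le h/\theta$. Let $\pi$ be a nearest-point map to a $b$-net. Let $\mathcal A$ be the set of ordered pairs $(u,w)$ of net points with $\rho(u,w)\le3b$, loops included.

Consider the points $[u,w]_{1/9}$ for $(u,w)\in\mathcal A$. Two with the same $u$ are at distance at least $\kappa b/9$, by (2). Each lies within $b/3$ of its $u$, so two with different $u$ are at distance at least $b/3$. Thus $|\mathcal A|\le M(h)$. For $f\in\mathcal F$, the function $df(u,w)=f(u)-f(w)$ on $\mathcal A$ therefore satisfies
$$\|df\|_2\le3b\sqrt{M(h)}.\tag{6}$$

*Step 2: a flow between two separated sets.* Let $T,T'$ be nonempty $(\kappa H/2)$-separated sets. Let $q\ge1$ be an integer with $\rho(y,z)\le qh$ on $T\times T'$. Choose $y\in T$ and $z\in T'$ independently and uniformly, and put $u_l=\pi([y,z]_{l/q})$ for $0\le l\le q$.

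Each pair $(u_l,u_{l+1})$ is in $\mathcal A$. Let $\phi(e)$ be the expected number of $l<q$ for which this pair equals $e$. Then
$$\langle\phi,df\rangle=\operatorname{avg}_T(f\circ\pi)-\operatorname{avg}_{T'}(f\circ\pi),\qquad\|\phi\|_1=q,\qquad\|\phi\|_\infty\le\frac q{\min(|T|,|T'|)}.\tag{7}$$
To see the last bound, fix $y$ and $l\ge q/2$. By (2), the points $[y,z]_{l/q}$, $z\in T'$, have mutual distances at least $\kappa^2H/4=2b$. Their images under $\pi$ are distinct, so $u_l$ takes each value with probability at most $1/|T'|$. For $l<q/2$, exchange the roles of $y$ and $z$.

*Step 3: a flow from a typical point.* Fix an $H$-separated set $S$ with $|S|=M(H)$. Let $T$ be any $(\kappa H/2)$-separated set of the same size, and let $t\in T$. Put $s_k=2^kh$ for $0\le k\le K$, where $s_K=\Delta$. Define
$$T_k=T\cap B(t,2s_k)\quad(0\le k\le K),\qquad T_{K+1}=S.$$
Then $T_0=\{t\}$, $T_K=T$, and the sizes $|T_k|$ are nondecreasing.

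Let $\phi_k$ be the flow of Step 2 from $T_k$ to $T_{k+1}$, with $q_k=6\cdot2^k$. Put $\phi_{T,t}=\sum_{k=0}^K\phi_k$. By (7),
$$\langle\phi_{T,t},df\rangle=f(\pi t)-\operatorname{avg}_S(f\circ\pi),\tag{8}$$
and
$$\|\phi_{T,t}\|_2^2\le2\sum_{l\le k}\|\phi_l\|_1\|\phi_k\|_\infty\le4\sum_k\frac{q_k^2}{|T_k|}.$$
Group the points of $T$ by their nearest point in an $s_k$-net. The group containing $t$ lies in $B(t,2s_k)$, so $\sum_{t\in T}|T\cap B(t,2s_k)|^{-1}\le M(s_k)$. Hence
$$\operatorname{avg}_{t\in T}\|\phi_{T,t}\|_2^2\le\frac{144\,Z(h)}{h^2M(H)}.\tag{9}$$

*Step 4: making the sample points typical.* Choose $p\in S$ uniformly and put $t_i=[x_i,p]_{1/2}$. By (2), the set $T^i=\{[x_i,p']_{1/2}:p'\in S\}$ is $(\kappa H/2)$-separated and has $|S|$ elements. The point $t_i$ is uniform on it.

Applying (2) from $p$ gives $\rho(t_i,t_l)\ge\frac\kappa2\rho(x_i,x_l)$. So for $f\in\mathcal F$, the assignment $t_i\mapsto\frac\kappa2f(x_i)$ is well defined and 1-Lipschitz. It extends to a 1-Lipschitz function $g$ on $Y$, and $|g(o)|\le2\Delta$. Since $g-g(o)\in\mathcal F$, Lemma 2 gives
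$$\tfrac\kappa2R(\mathbf x)\le R(\mathbf t)+2\Delta\sqrt n\le R(\pi\mathbf t)+b\sqrt{nM(h)}+2\Delta\sqrt n.$$
By (6), (8) and the Cauchy–Schwarz inequality,
$$R(\pi\mathbf t)\le3b\sqrt{M(h)}\Big(\sum_i\|\phi_{T^i,t_i}\|_2^2\Big)^{1/2}+\Delta\sqrt n.$$
Average over $p$, using Jensen's inequality and (9). The lemma follows, because $b\le h/\theta$, $\max\{\Delta^2,h^2M(h)\}\le Z(h)$ and $M(h)\ge M(H)$. ∎

**Lemma 4.** *For every law $P$ on $Y$, $\mathbb EW^\Sigma(P,P_n)\le Cr_n$.*

*Proof.* The degenerate case is immediate. By symmetrization, it suffices to prove $R(\mathbf x)\le Cnr_n$ for all $\mathbf x$.

For $h_J\le a\le\Delta$ we have $2\le M(a)\le n$, and so $M(a)\le2\,\#\{k\le n:e_k\ge a\}$. Summing over dyadic $a$ gives
$$Z(h_J)\le3nr_n^2.\tag{10}$$
Put $A_j=h_j^2M(h_j)$. Let $i$ be the largest index in $\{1,\dots,J\}$ with $A_i\le4A_{i-1}$, or $i=0$ if there is none. Then $\sum_{j=i}^J\sqrt{A_j}\le2\sqrt{A_J}$.

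Round $\mathbf x$ successively to nets at the scales $h_J,h_{J-1},\dots,h_i$. By Lemma 2, (5) and (10), the total cost is at most
$$nh_J+\theta^{-1}\sum_{j=i+1}^J\sqrt{nA_j}\le Cnr_n.$$
If $i=0$, round once more to $o$, at cost $\sqrt{nA_0}\le Cnr_n$. If $i\ge1$, then $M(h_i)/M(h_{i-1})\le4\theta^{-2}$. Lemma 3 and (10) then bound $R$ of the rounded points by $Cnr_n$. ∎

### 6.3 Lower bound

A sample from an invariant law can be simulated from the sampled orbits by using Haar measure. Also $W\ge W^\Sigma$. It therefore suffices to bound from below the risk of randomized estimators on $Y$.

**Lemma 5 (Invariant bumps).** *Let $x$ be an orbit, $\ell>0$, and $g=(\ell-\mathrm{dist}(\cdot,x))_+$ on $\mathbb R^D$. There is an invariant $\psi\in C^1(\mathbb R^D)$ with*
$$(g-\ell/2)_+\le\psi\le g,\qquad|\nabla\psi|\le1,\qquad\mathrm{Lip}(\nabla\psi)\le2/\ell.$$

*Proof.* Put $\psi(z)=\sup_u\inf_y\{g(y)+|u-y|^2/(2\ell)-|u-z|^2/\ell\}$. The Lasry–Lions theorem [14] states that, for bounded uniformly continuous $g$, this function has a $(2/\ell)$-Lipschitz gradient. The formula preserves invariance and the Lipschitz bound. Taking $y=z$ gives $\psi\le g$, and taking $u=z$ gives the lower bound. ∎

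Suppose we are not in the degenerate case. Choose nested sets $S_0\subset\dots\subset S_J$, where $S_j$ is an $h_j$-net, and put
$$U=\sum_{j=0}^Jh_j^2|S_j|,\qquad U_0=\sum_{j=0}^{J-2}h_j^2|S_j|.$$

**Lemma 6.** *For every estimator $\hat P$ there is a law $P$ on $S_J$ with $\mathbb EW^\Sigma(P,\hat P)\ge cU_0/\sqrt{nU}$.*

*Proof.* We may assume $J\ge2$.

*Step 1: a tree.* The nodes are the pairs $(j,x)$ with $x\in S_j$. The parent of $(j+1,y)$ is $(j,x)$, where $x$ is a nearest point of $S_j$ to $y$. Let $L_j(x)\subset S_J$ be the set of leaves below $(j,x)$. Then
$$S_J\cap B(x,h_j/3)\subset L_j(x)\subset B(x,2h_j).\tag{11}$$
The second inclusion follows by summing distances along a branch. The first is clear for $j=J$. For $j<J$, the level-$(j+1)$ ancestor of a leaf in $B(x,h_j/3)$ is within $h_j/3+2h_{j+1}<h_j/2$ of $x$, so its parent is $x$.

For $j<J$, the point $x$ is its own child. There is also a point at distance exactly $h_j/4$ from $x$, since $Y$ is connected and some point is at distance at least $\Delta/2$. Its nearest point $x^*$ in $S_{j+1}$ is a second child of $x$. By (11),
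$$\rho(x,z)\ge h_j/4-3h_{j+1}>h_j/5\quad\text{for }z\in L_{j+1}(x^*).\tag{12}$$
In particular, a node at level $j$ has at least $2^{J-j}$ leaves.

*Step 2: a base law.* Define
$$P^0=\frac1{2U}\sum_{j=0}^Jh_j^2\sum_{x\in S_j}\delta_x+\frac12\,\mathrm{Unif}(S_J).$$
From now on $\nu=(j,x)$ ranges over the nodes with $j\le J-2$. Put
$$\mu_\nu=\sum_{i=j}^{J-2}h_i^2\,|S_i\cap B(x,h_j)|,\qquad q_\nu=\min_{y\in\{x,x^*\}}P^0(L_{j+1}(y)).$$
We claim that
$$q_\nu\ge\frac{2^{J-j-2}}n,\qquad q_\nu\ge\frac{\theta^4\mu_\nu}{2U}.\tag{13}$$
The first bound follows by counting leaves, since $|S_J|\le n$.

For the second, fix $y\in\{x,x^*\}$ and $j\le i\le J-2$. The points $[y,z]_{\theta/12}$, for $z\in S_i\cap B(x,h_j)$, lie within $h_{j+1}/6$ of $y$. By (2), their mutual distances are at least $\kappa\theta h_i/12\ge2h_{i+2}$. Their nearest points in $S_{i+2}$ are thus distinct, and belong to $L_{j+1}(y)$ by (11). Each receives mass $\theta^4h_i^2/(2U)$ from term $i+2$ of $P^0$. Summing over $i$ proves the claim.

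*Step 3: a prior.* View a draw from $P^0$ as the choice of a level-0 node followed by a random walk down the tree. Let $\xi_\nu$ be independent uniform signs, and put $\tau_\nu=\frac1{24}\sqrt{q_\nu/n}$. At $\nu=(j,x)$, add $\xi_\nu\tau_\nu/P^0(L_j(x))$ to the probability of moving to the child $x$. Subtract the same amount for the child $x^*$. Call the resulting law $P_\xi$.

The relative change of a transition probability is at most $\tau_\nu/q_\nu\le2^{-(J-j-2)/2}/24$. These numbers sum to less than $1/6$ along a branch, so
$$P^0/2\le P_\xi\le2P^0.\tag{14}$$

Let $X$ be a sample of size $n$ from $P_\xi$. The likelihood is a product of factors that each involve at most one sign. Hence the signs are independent given $X$. Write $\bar\xi_\nu=\mathbb E[\xi_\nu\mid X]$ and $\zeta_\nu=\xi_\nu-\bar\xi_\nu$.

Flipping $\xi_\nu$ only rescales $P_\xi$ on two cells. By (14), each has mass at least $q_\nu/2$, and this mass changes by at most $4\tau_\nu$. The $\chi^2$-divergence between the two laws is at most $64\tau_\nu^2/q_\nu=1/(9n)$. By Pinsker's inequality, their $n$-fold products are at total variation distance at most $1/\sqrt{18}<1/4$.

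By conditional independence, $\bar\xi_\nu$ is also the mean of $\xi_\nu$ given $X$ and all the other signs. So $\mathbb E|\bar\xi_\nu|$ is the average of these total variation distances, and
$$\mathbb E\bar\xi_\nu^{\,2}\le1/4.\tag{15}$$

*Step 4: a test function.* Let $\psi_\nu$ be the bump of Lemma 5 at $x$, with radius $\ell_j=h_j/(5\Lambda)$. Bumps at the same level have disjoint supports in $\mathbb R^D$. By (11) and (12),
$$\psi_\nu\ge\ell_j/4\ \text{ on }L_{j+1}(x),\qquad\psi_\nu=0\ \text{ on }L_{j+1}(x^*).\tag{16}$$
Put $w_\nu=h_j/\sqrt{\mu_\nu}\le1$. Starting from $f_0=0$, define
$$I_\nu=\mathbf 1\{|\nabla f_j(x)|\le2\},\qquad f_{j+1}=f_j+\sum_{\nu\text{ at level }j}w_\nu\zeta_\nu I_\nu\psi_\nu,\qquad f=f_{J-1}.$$
By invariance, $I_\nu$ does not depend on the representative of the orbit $x$. It is a function of $X$ and the signs at levels less than $j$.

We show that $f$ is 5-Lipschitz. Given $z\in\mathbb R^D$, take the deepest $\nu=(j,x)$ with $I_\nu=1$ and $z\in\operatorname{supp}\psi_\nu$. If there is none, then $\nabla f(z)=0$. Otherwise choose the representative $x$ with $|x-z|\le\ell_j$. At each level $i<j$, at most two bumps have $x$ or $z$ in their support, and their coefficients are at most 2 in absolute value. Hence
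$$|\nabla f(z)|\le|\nabla f_j(x)|+\sum_{i<j}\frac{8\ell_j}{\ell_i}+2\le5.$$

Next we bound the weight of the omitted bumps. The coefficients $\zeta_\nu I_\nu$ are orthogonal and have second moments at most 1. For $\nu=(j,x)$ this gives
$$\mathbb E|\nabla f_j(x)|^2\le b_\nu:=\sum_{i<j}\ \sum_{y\in S_i:\ \rho(x,y)\le h_i}w_{(i,y)}^2.$$
Exchanging the order of summation, $\sum_\nu h_j^2b_\nu\le\sum_\nu w_\nu^2\mu_\nu=U_0$. Markov's inequality and (15) now yield
$$\sum_\nu h_j^2\,\mathbb E\big[I_\nu(1-\bar\xi_\nu^{\,2})\big]\ge\sum_\nu h_j^2\Big(1-\frac{b_\nu}4-\frac14\Big)\ge\frac{U_0}2.\tag{17}$$

*Step 5: the risk.* We have $\mathbb E[f(z)\mid X]=0$ for every $z$, so $\mathbb E[\hat Pf]=0$. Since $\rho_0\le\rho$,
$$5\,\mathbb EW^\Sigma(P_\xi,\hat P)\ge\mathbb E[P_\xi f].$$
Write $P_\xi\psi_\nu=\alpha_\nu+\xi_\nu\beta_\nu$, where $\alpha_\nu,\beta_\nu$ depend only on the other signs. By (14) and (16),
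$$\beta_\nu=\tau_\nu\,\frac{P_\xi(L_j(x))}{P^0(L_j(x))}\,P_\xi\big[\psi_\nu\mid L_{j+1}(x)\big]\ge\frac{\tau_\nu\ell_j}8.$$
The second bound in (13) then gives $w_\nu\beta_\nu\ge ch_j^2/\sqrt{nU}$.

Given $X$ and the other signs, $\zeta_\nu$ has mean 0 and $\zeta_\nu\xi_\nu$ has mean $1-\bar\xi_\nu^{\,2}$. Thus, by (17),
$$\mathbb E[P_\xi f]=\sum_\nu\mathbb E\big[w_\nu\beta_\nu I_\nu(1-\bar\xi_\nu^{\,2})\big]\ge\frac{cU_0}{\sqrt{nU}}.$$
Some value of $\xi$ has at least the average risk. ∎

**Lemma 7.** *There is a finite set $F\subset Y$ such that every estimator has risk at least $cr_n$ at some law on $F$.*

*Proof.* If $P$ is supported on a finite set $F$, pushing $\hat P$ to nearest points of $F$ at most doubles its error. By [18, Theorem 2], the minimax Wasserstein-1 risk on a space of $k+1$ points that are $a$-separated is at least $ca\sqrt{k/n}$ for $k\le n$, with $c$ absolute. This gives the lower bound
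$$c\sqrt{G/n},\qquad G=\max_{k\le n}ke_k^2,\tag{18}$$
which settles the degenerate case.

In the remaining case, we claim that
$$U\le U_0+4G,\qquad nr_n^2\le4\theta^{-2}(U+G).\tag{19}$$
For $j\le J$, taking $k=M(h_j)-1$ gives $h_j^2|S_j|\le2ke_k^2\le2G$. This proves the first inequality.

For the second, the indices $k\le n$ with $e_k<2h_J$ contribute at most $4\theta^{-2}G$ to $\sum e_k^2$, by (5). For any other $k$, let $j$ be the least index with $2h_j\le e_k$. Then $1\le j\le J$, $e_k<2h_j/\theta$, and $k<M(2h_j)\le|S_j|$. These indices contribute at most $4\theta^{-2}U$.

If $U_0\le G$, combine (18) and (19). Otherwise $U\le5U_0$ and $nr_n^2\le CU_0$, so Lemma 6 gives the result. ∎

### 6.4 Proof of Theorem 1

In cases (a) and (c), Lemmas 1, 4 and 7, together with (1), give
$$cr_n\le\mathcal M_n\le\sup_P\mathbb EW^\Sigma(P,P_n)\le Cr_n.\tag{20}$$

In case (b), let $Y'=\mathrm{conv}(\mathcal X)/\Sigma$, and let $x_0$ be the center of the given ball. The map $\Phi(y)=[x_0,y]_\lambda$ sends $Y'$ into $Y$, and $\rho(\Phi y,\Phi z)\ge\lambda\rho(y,z)$. Hence $\lambda r_n(Y')\le r_n(Y)\le r_n(Y')$. The upper bound in (20) follows from the one on $Y'$.

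For the lower bound, take the finite set $F\subset Y'$ of Lemma 7. An estimator for laws on $\Phi(F)$ can be projected to $\Phi(F)$ and pulled back to $F$. This multiplies its error by at most $2/\lambda$. So (20) holds in case (b) too.

The triangle inequality gives
$$\big|W(P,Q)-W^\Sigma(P_m,Q_n)\big|\le W^\Sigma(P,P_m)+W^\Sigma(Q,Q_n),$$
which proves the upper bound on $\mathcal E_{m,n}$. Changing one observation changes the right side by at most $\Delta/m$ or $\Delta/n$. McDiarmid's inequality gives the probability bound.

Finally take $P=Q$. Jensen's inequality, applied to the larger sample, gives $\mathbb EW^\Sigma(P_m,Q_n)\ge\mathbb EW^\Sigma(P,P_{m\wedge n})$. The lower bound on $\mathcal E_{m,n}$ follows from (20). ∎

### 6.5 Fundamental domains

Let $\mathcal X$ be a convex body. We use the following standard consequences of the slice and principal orbit theorems [6]:

- The principal orbits form an open dense subset $Y^\circ$ of $\mathbb R^D/\Sigma$.
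- A point is principal if its stabilizer is contained in that of a principal point.
- $Y^\circ$ is a $d$-dimensional Riemannian manifold, over which the quotient map is a Riemannian submersion. Its tangent space at $x$ is the normal space $N_x$ of the orbit, and its geodesics lift to straight lines normal to the orbits.

The domain $F_x$ is cut out of $\mathcal X$ by the inequalities $\langle y,x-\sigma x\rangle\ge0$. Differentiating at the identity shows that $F_x\subset N_x$. The projection $F_x\to Y$ is onto and 1-Lipschitz. For principal $x$ we therefore have
$$0<\mathrm{vol}\,Y\le\mathrm{vol}\,F_x<\infty,\qquad e_k(Y)\le e_k(F_x),\tag{21}$$
where $F_x$ carries the Euclidean metric.

**Lemma 8.** *There is a principal point $x\in\mathcal X$ such that $\mathrm{vol}\,F_x\le16^d\,\mathrm{vol}\,Y$ and $e_k(F_x)\le d\,2^{d+4}e_k(Y)$ for all $k$.*

*Proof.* Define the symmetric convex set
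$$K_x=\{v:\ x\pm v\in F_x,\ \ |v-\sigma v|\le|x-\sigma x|\text{ for all }\sigma\in\Sigma\}\subset N_x.$$
Let $v,w\in\frac12K_x$ and $s=|x+v-\sigma(x+w)|$. Inequality (4) with $t=1/2$ gives $|x-\sigma x|\le2s$. Therefore
$$|v-w|\le s+|(x+w)-\sigma(x+w)|\le s+\tfrac32|x-\sigma x|\le4s.$$
Projecting $x+\frac12K_x$ to $Y$ thus shrinks distances by at most a factor 4, and
$$\mathrm{vol}\,K_x\le8^d\,\mathrm{vol}\,Y,\qquad e_k(K_x)\le8e_k(Y).\tag{22}$$

We now find a point at which $K_x$ is large. In the tangent bundle of $Y^\circ$, consider
$$\Omega=\{(x,u):x\in Y\cap Y^\circ,\ x+u\in F_x\}.$$
For $(x,u)\in\Omega$ and $0\le t<1$, (4) shows that the stabilizer of $x+tu$ fixes $x$. So $x+tu$ is principal. The time-$\frac12$ geodesic flow is thus defined on $\Omega$, and sends $(x,u)$ to $(x',u)$ with $x'=x+u/2$.

We check that $v=u/2$ lies in $K_{x'}$. Subsegments of a minimizing segment are minimizing, so $x'\pm v\in F_{x'}$. Inequality (3) with $y=z=x+u$ reads $|x'-\sigma x'|^2-|v-\sigma v|^2\ge0$.

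The geodesic flow is injective and preserves Liouville measure. Consequently
$$\int_{Y\cap Y^\circ}\mathrm{vol}\,F_x\,dx\le2^d\int_{Y\cap Y^\circ}\mathrm{vol}\,K_x\,dx,$$
and some principal $x$ satisfies $\mathrm{vol}\,F_x\le2^d\,\mathrm{vol}\,K_x$. With (22), this proves the volume bound.

For this $x$, suppose that $x+tv\in F_x$, where $t>0$ and $v$ is on the boundary of $K_x$ in $N_x$. Take a supporting hyperplane of $K_x$ at $v$, at distance $\eta$ from the origin. Let $A$ be the $(d-1)$-volume of the parallel central section.

By symmetry and Brunn's theorem, $\mathrm{vol}\,K_x\le2\eta A$. The cone over this section with apex $tv$ lies in $F_x-x$ and has volume $t\eta A/d$. Hence $t\le d\,2^{d+1}$, that is, $F_x\subset x+d\,2^{d+1}K_x$. Now apply (22). ∎

*Proof of Theorem 2.* Take $\mathcal X_0=F_x$ from Lemma 8. Put $t_j(k)=(a_1\cdots a_j/k)^{2/j}$, with $a_j=0$ for $j>d$. The least radius at which $k$ balls cover an ellipsoid with these semi-axes lies between $\max_j\sqrt{t_j(k)}$ and six times that number [8, Proposition 1.3.2]. Covering and packing radii agree within a factor 2. So John's theorem, (21) and Lemma 8 give
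$$e_k^2\asymp\max_jt_j(k),$$
with constants depending only on $d$.

We have $\sum_{k\le n}t_1(k)\asymp a_1^2$, and $\sum_{k\le n}t_j(k)\asymp nt_j(n)$ for $j\ge3$. If $d\ge2$, the term $t_2(k)$ matters only when it is at least both $t_1(k)$ and $t_3(k)$. This means $a_1/a_2\le k\le a_1a_2/a_3^2$. Its sum over such $k\le n$ is
$$a_1a_2\Big[\ln_+\min\Big\{\frac{na_2}{a_1},\frac{a_2^2}{a_3^2}\Big\}+O(1)\Big].$$
Replacing $na_2/a_1$ by $n$ changes this by at most $a_1a_2\ln(a_1/a_2)\le a_1^2$. Replacing $a_2^2/a_3^2$ by $a_2/a_3$ then changes the logarithm by at most a factor 2. Add the contributions, divide by $n$ and take square roots. ∎

*Proof of Theorem 3.* We show that, for $d\ge2$,
$$(V/k)^{1/d}\le e_k\le C\big[(V/k)^{1/d}+k^{-1/(d-1)}\big].\tag{23}$$

For principal $x$, the ball $B(x,a)$ is the image of $\{y\in F_x:|y-x|\le a\}$, so its volume is at most $\omega_da^d$. By density this holds for every center. If $a>e_k$, an $a$-net has at most $k$ points, so $V\le ka^d$. This proves the lower bound.

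For the upper bound, take $F_x$ from Lemma 8. It lies in the unit ball $\mathbb B$ of $N_x$. Put $\delta=e_k/2\le1$. By (21), $F_x+\delta\mathbb B$ contains $k$ disjoint open balls of radius $\delta$. Steiner's formula and the monotonicity of mixed volumes give
$$k\delta^d\le\frac{\mathrm{vol}\,F_x}{\omega_d}+(1+\delta)^d-1\le16^dV+2^d\delta.$$
Thus $\delta\le16(2V/k)^{1/d}$ or $\delta\le8k^{-1/(d-1)}$, which proves (23).

Square (23) and sum over $k\le n$. This gives the three cases; for $d=2$ we also use $e_1\ge1$ and $V\le1$.

If $\Sigma$ is a finite group rotating the first two coordinates, the half-ball $\{x\in\mathcal X:x_1\ge0,\ x_2=0\}$ embeds isometrically in $Y$. Comparing $(d-1)$-volumes gives $e_k\ge(2k)^{-1/(d-1)}$. Together with the lower bound in (23), this shows that the upper bound in (23) is attained. ∎

### 6.6 Lipschitz-regularized $\alpha$-divergence

*Proof of Theorem 4.* We use the reduction in [10, Lemma 7]. The derivative of $f_\alpha^*$ is $((\alpha-1)y_+)^{1/(\alpha-1)}$, which exceeds 1 for $y>1/(\alpha-1)$. If $\min g>1/(\alpha-1)$, subtracting a constant until equality holds increases the objective, for any pair of laws.

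The supremum defining $D_\alpha^\Sigma$ can therefore be restricted to $g\le1/(\alpha-1)+L\Delta$. For such $g$, the function $f_\alpha^*\circ g$ is invariant and $L'$-Lipschitz. Hence
$$\big|D_\alpha^\Sigma(P\|Q)-D_\alpha^\Sigma(P_m\|Q_n)\big|\le L\,W^\Sigma(P,P_m)+L'\,W^\Sigma(Q,Q_n).$$
Take expectations and apply (20). ∎
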